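\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\hel}{\mathsf h}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\poly}{\mathrm{poly}}

\title{The Price of Root-Start Access in Autoregressive Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much prefix resets can save in post-training with a KL penalty of strength $\beta$. Rege showed that the saving can be exponential in the horizon $H$, on instances where the base model covers the optimal policy exponentially poorly. We show that poor coverage is not needed. For every bounded reward, even one known to the learner, there are generators on which $O(H\log H)$ local-reset samples give regret $\eps\beta$, while regret $\beta/4$ requires $\exp(\Omega(\eps^2H))$ root-start rollouts. We also prove a converse for arbitrary families with bounded logits. At coverage $C$, the worst-case price of giving up resets is $C\exp(\Theta(\eps^2H))$, up to polynomial factors. The converse needs generated-token log probabilities, which can be exponentially stronger than samples even without prefix control.
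\end{abstract}

\section{Introduction}
\label{sec:intro}

Post-training improves a language model by querying a base generator and a reward. Its cost depends both on the generator and on the interface to it. Rege \cite{Rege} isolated the role of the interface by comparing fresh rollouts from the root with the ability to return to a prefix and extend it. The main result of that paper is a family of KL-regularized problems that is easy with resets and exponentially hard without them. In that family, however, the rewarded response has exponentially small probability under the base model, and poor coverage is already known to obstruct sampling-based methods \cite{FMR,BoN}. This leaves two questions. Can resets help when coverage is good? How much can they help in general?

An example suggests why they might. Suppose a generator is nearly uniform, except at rare and scattered prefixes where it steers away from the continuations that a uniform policy would take. There are too many such prefixes to memorize, so a learned policy will sometimes take those continuations and pay a KL penalty. The penalty is mild in most regions of the tree and severe in a few. The generator's own rollouts cannot tell which regions are severe, because they almost never take the continuations in question. With resets, the learner can walk down one such continuation and inspect it.

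We measure this effect through two quantities. One is the coverage $C$ of the optimal policy by the base model. The other is the regret $\eps\beta$ that a learner with resets attains in polynomially many queries. Our main theorem (Theorem~\ref{thm:main}) says that reaching regret $\alpha\beta$ without resets costs, in the worst case,
\[
C\cdot\exp\!\bigl(\Theta(\eps^2H/\alpha^2)\bigr)
\]
rollouts, up to factors polynomial in $H$ and $1/\alpha$.

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
 & Regret & & Reward & No-reset & No-reset upper bound\\
 & with resets & Coverage & queries & lower bound & for all regular families\\
\midrule
Rege \cite{Rege} & $0$ & $\Theta(p_+^{-H})$ & limited & $\Omega(p_+^{-H/2})$ & none\\
Theorem~\ref{thm:exact} & $0$ & $\Theta(p_0^{-H})$ & unlimited & $\Omega(p_0^{-H})$ & $O(Hp_0^{-H})$\\
Theorems~\ref{thm:trap}, \ref{thm:sim} & $\eps\beta$ & $O(1)$ & unlimited & $e^{\Omega(\eps^2H)}$ & $\poly(H)\,e^{O(\eps^2H)}$\\
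Theorem~\ref{thm:main} & $\eps\beta$ & $C$ & unlimited & $\Omega(C)\,e^{\Omega(\eps^2H)}$ & $\poly(H)\,C\,e^{O(\eps^2H)}$\\
\bottomrule
\end{tabular}
\caption{Rollouts needed for regret $\beta/4$. Each lower bound holds on a family solved with $O(H\log H)$ local-reset samples. For vocabulary size $K$, the constants defined in Section~\ref{sec:setup} satisfy $1/p_+<K<1/p_0$.}
\label{tab:summary}
\end{table}

The argument has four parts, and Table~\ref{tab:summary} lists the resulting bounds. First, we build an exponential gap at constant coverage, valid for every bounded reward. Second, we show that any learner that receives a bounded amount of information can be replaced by a root-start learner at a matching cost. Third, we show that this replacement needs log probabilities. With them, regret of order $\beta/\sqrt H$ under resets guarantees a polynomial root-start learner, while with samples alone the threshold is of order $\beta/H$. Fourth, we add coverage to the lower bound. This gives the main theorem, and it also gives the optimal exponent in the setting of \cite{Rege}, where the reset learner finds the exact optimizer.

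Section~\ref{sec:setup} fixes the model, and Sections~\ref{sec:trap} to \ref{sec:gap} follow the four parts in order. Section~\ref{sec:related} compares the results with work on coverage and on distillation. Full proofs are in the appendices.

\section{Setup}
\label{sec:setup}

\subsection{Generators and access models}

We use the model of \cite{Rege} at a single prompt, which we omit from the notation. The vocabulary is $\Sigma=\{1,\dots,K\}$ with $K\ge2$. A generator $M$ has a next-token distribution $M(\cdot\mid p)$ at each prefix $p\in\Sigma^{<H}$, and $M(y)=\prod_tM(y_t\mid y_{<t})$ for $y\in\Sigma^H$. We write $U$ for the uniform distribution on strings of the relevant length. Logarithms are natural.

A no-reset query draws $Y\sim M$ and returns a possibly randomized function of $Y$ and of the distributions $M(\cdot\mid Y_{<t})$, $t\le H$. The strongest such query, $\mathsf{PathFull}$, returns all of these. Output-only sampling returns $Y$. Generated-token log probabilities return $Y$ and the numbers $\log M(Y_t\mid Y_{<t})$, so they reveal $M(Y)$.

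A $\mathsf{PrefixSample}$ query at $p$ returns one token drawn from $M(\cdot\mid p)$. A local-reset learner first queries the empty prefix. After that it may query only a prefix it has queried before, or a child of one.

\subsection{The post-training problem}

An instance is a pair $(M,r)$ with reward $r:\Sigma^H\to\mathbb R$. A reward query reveals $r(y)$ at a completion chosen by the learner. For a policy $\pi$ on $\Sigma^H$, the objective is $J_\beta(\pi)=\E_\pi r-\beta\KL(\pi\|M)$. By the Gibbs variational formula, the maximizer $P$ and the regret of $\pi$ are
\[
P(y)=\frac{M(y)e^{r(y)/\beta}}{Z},\qquad Z=\sum_yM(y)e^{r(y)/\beta},\qquad
J_\beta(P)-J_\beta(\pi)=\beta\,\KL(\pi\|P).
\]
A family $\cF$ is a finite set of instances, known to the learner. None of our bounds depends on its size. As in \cite{Rege}, the output policy is determined by the learner's random seed and the replies it has received, and it cannot call the generator afterwards.

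\begin{definition}
A learner $\eps$-solves $\cF$ if, on every instance in $\cF$, its output has regret at most $\eps\beta$ with probability at least $2/3$. It has reply size $b$ if, for each value of its seed, at most $e^b$ sequences of replies can occur over all of $\cF$.
\end{definition}

For example, $n$ calls to $\mathsf{PrefixSample}$ and $n'$ queries to a reward with $V$ possible values give $b=n\log K+n'\log V$. Polynomially many logit or sequence-score queries, answered to polynomially many bits, also give polynomial $b$.

The separations extend to a prompt distribution as in \cite{Rege}. Place the family at a prompt of mass $\eta$, and give all other prompts a known generator and zero reward. Every regret threshold is then multiplied by $\eta$.

\subsection{Coverage and bounded logits}

A family has coverage at most $C$ if $P(y)\le CM(y)$ for every instance and every $y$. Fix $\lambda>0$. A generator is $\lambda$-bounded if $M(a\mid p)\le e^\lambda M(a'\mid p)$ for all $p,a,a'$. Put
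\[
p_+=\frac{e^\lambda}{e^\lambda+K-1},\qquad p_-=\frac1{e^\lambda+K-1},\qquad p_0=\frac1{1+(K-1)e^\lambda}.
\]
The number $p_0$ is the smallest next-token probability that a $\lambda$-bounded generator can have.

We call a family regular if its generators are $\lambda$-bounded and $0\le r\le2\beta H\log(1/p_0)$. In a regular family, $P(y)\ge p_0^{3H}$ for all $y$. The hard family of \cite{Rege} is regular, and so are all families built below when $H$ is large. Constants in asymptotic notation may depend on the parameters that a statement declares fixed.

\section{A barrier at constant coverage}
\label{sec:trap}

The first construction uses only the next-token rules of the hidden-path family in \cite{Rege}. Let $\nu_a$ give probability $p_+$ to token $a$ and $p_-$ to each other token. Set
\[
\tau=\tfrac12(p_++1/K),\qquad\gamma=\tfrac12(p_+-1/K)^2,
\]
and let $E_n\subseteq\Sigma^n$ be the set of strings with at most $\tau n$ ones. Hoeffding's inequality gives
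\begin{equation}
\label{eq:hoeffding}
\nu_1^{\otimes n}(E_n)\le e^{-\gamma n},\qquad U(E_n)\ge1-e^{-\gamma n}.
\end{equation}

\begin{definition}
\label{def:trap}
Let $d\le\ell$ be integers and let $W,N$ be powers of $K$. Split a completion as $y=(u,s,x,g,t)$, with a block $u\in\Sigma^\ell$, a slot $s\in\Sigma^{\log_KW}$, a gate $x\in\Sigma^\ell$, a group $g\in\Sigma^{\log_KN}$, and a tail $t$ of the remaining length $L$. Let $\sigma$ map blocks to slots, and let $\theta$ map $\Sigma^d$ to groups. The trap generator $M_{\sigma,\theta}$ draws each token uniformly, with two exceptions.
\begin{enumerate}
\item If $s=\sigma(u)$, the gate tokens are drawn from $\nu_1$.
\item If $s=\sigma(u)$, $x\in E_\ell$ and $g=\theta(u_{1:d})$, the tail tokens are drawn from $\nu_1$.
\end{enumerate}
\end{definition}

Each block contains one trap, at slot $\sigma(u)$. A uniform policy that enters a trap pays a KL penalty of order $\ell$. In the groups selected by $\theta$ it pays order $H$. The generator itself sees $\theta$ only after producing a gate in $E_\ell$ inside a trap, which has probability at most $e^{-\gamma\ell}$.

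\begin{theorem}
\label{thm:trap}
Fix $K\ge2$, $\lambda,\beta,\alpha>0$ and $R\ge0$. There are $c,h_0>0$ such that, whenever $\eps\in(0,1]$ and $\eps^2H\ge h_0$, some set of trap generators has the following properties for every reward $r:\Sigma^H\to[0,R]$ known to the learner.
\begin{enumerate}
\item For every $\delta\in(0,1)$, a local-reset learner attains regret at most $\eps\beta$ with probability at least $1-\delta$, using $O(H\log(H/\delta))$ calls to $\mathsf{PrefixSample}$.
\item Every no-reset learner with at most $\exp(c\eps^2H)$ generator queries has, on some generator in the set, regret greater than $\alpha\beta$ with probability at least $9/10$.
\end{enumerate}
The coverage is at most $e^{R/\beta}$.
\end{theorem}

The exponent comes from balancing three costs. The reset learner finds $\theta$ and drops the selected groups, which costs about $1/N$. It leaves the remaining traps in place, which costs about $\ell/W$. Thus $N\asymp1/\eps$ and $W\asymp\ell/\eps$. A learner that does not know $\theta$ pays about $H/(NW)\asymp\eps^2H/\ell$, unless it discards most of the tree. So $\ell$ can be as large as a constant multiple of $\eps^2H$.

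\section{Removing resets}
\label{sec:sim}

No family does better than the trap family by more than a constant in the exponent. The next theorem makes no assumption about which oracles the original learner uses.

\begin{theorem}
\label{thm:sim}
Let $\cF$ have coverage at most $C$, and suppose $P(y)\ge e^{-B}$ for every instance and every $y$, where $B\ge1$. Suppose a learner of reply size $b$ $\eps$-solves $\cF$. Then for every $\alpha\in(0,1]$, a no-reset learner $\alpha$-solves $\cF$ using
\[
O\!\left(\frac{C(b+2)B^4}{\alpha^2}\exp\!\left(\frac{c\,\eps^2B}{\alpha^2}\right)\right)
\]
rollouts with generated-token log probabilities, and one reward query per rollout. Here $c$ and the implied constant are universal.
\end{theorem}

The proof fixes a prior on $\cF$ and treats the original learner's output $\Pi$ as a hidden variable. This variable carries at most $b+2$ nats about the instance, so after enough rollouts it is nearly independent of the next one.

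Call a completion a hole if its probability under $P$ is $e^\ell$ times smaller than the posterior predicts. Holes are rarely sampled. Their total mass in a given set can still be measured, by importance weighting the completions that are not holes. It follows that, on average over $y$, the events ``$y$ is a hole'' and ``$\Pi$ avoids $y$'' are nearly independent. Because $\Pi$ is accurate, it avoids mass $O(\eps)$ and enters holes of mass $O(\eps/\ell)$.

The root-start learner can either drop $y$ at unit cost, or keep it and pay at most $B$ if it is a hole. Its loss beyond that of $\Pi$ is therefore roughly the average of
\[
\min\bigl\{1,\;B\cdot\Pr(\Pi\text{ avoids }y)\cdot\Pr(y\text{ is a hole})\bigr\}.
\]
By $\min\{1,a\}\le\sqrt a$ and Cauchy--Schwarz, this is $O(\eps\sqrt{B/\ell})$. The minimax theorem then removes the prior. The resulting bound is on queries, and we make no claim about running time.

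\section{Observation matters before control}
\label{sec:obs}

The importance weights above require $M(Y)$. With samples alone, the same method gives a weaker guarantee.

\begin{theorem}
\label{thm:sample-upper}
In the setting of Theorem~\ref{thm:sim}, suppose $\eps\le\alpha/(108B)$. Then $\cF$ can be $\alpha$-solved with $O(C(b+2)B/\alpha)$ output-only rollouts and one reward query per rollout.
\end{theorem}

For regular families, this asks for $\eps$ of order $\alpha/H$. Theorem~\ref{thm:sim} has polynomial overhead already at $\eps=\alpha/\sqrt H$. The next theorem shows that the stronger requirement is necessary.

\begin{theorem}
\label{thm:sample-lower}
Fix $K\ge2$ and $\lambda,\beta,\alpha>0$. For all large $H$, there is a family of $\lambda$-bounded generators with zero reward and the following properties.
\begin{enumerate}
\item Regret $O(\beta/H)$ is attained with probability at least $1-\delta$ by $O(H\log(H/\delta))$ local-reset samples. It is also attained by $O(H\log(2/\delta))$ root-start rollouts with generated-token log probabilities.
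\item Every learner with at most $\frac14K^{\lfloor H/4\rfloor/2}$ output-only rollouts has, on some instance, regret greater than $\alpha\beta$ with probability at least $9/10$.
\end{enumerate}
\end{theorem}

Two no-reset interfaces can therefore be exponentially far apart. This is consistent with \cite[Theorem~1]{Rege}, which says that $\mathsf{PathFull}$ dominates every no-reset interface. It does rule out the informal conclusion drawn there, that richer observations become important only once prefix control is available.

\section{The size of the gap in KL-regularized post-training}
\label{sec:gap}

Placing the trap family below an unlikely rewarded prefix multiplies its cost by the coverage. Together with Theorem~\ref{thm:sim}, this gives the main result.

\begin{theorem}
\label{thm:main}
Fix $K\ge2$ and $\lambda,\beta>0$. There are $c_1,c_2>0$ such that the following holds for all large $H$, all $\alpha\in(0,1/4]$, all $\eps\in[0,\alpha]$, and all $C$ with $1/p_0\le C\le\alpha p_0^{-H/2}$.
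\begin{enumerate}
\item Some regular family with a known reward and coverage at most $C$ is $\eps$-solved by $O(H\log H)$ local-reset samples, while every no-reset learner that $\alpha$-solves it needs at least
\[
c_1\,C\exp\!\bigl(c_1\eps^2H/\alpha^2\bigr)
\]
generator queries.
\item If a regular family of coverage at most $C$ is $\eps$-solved with reply size $b$, then a no-reset learner $\alpha$-solves it with at most
\[
c_2\,(b+2)H^4\alpha^{-2}\cdot C\exp\!\bigl(c_2\eps^2H/\alpha^2\bigr)
\]
generator and reward queries.
\end{enumerate}
\end{theorem}

The separation in \cite{Rege} lies at $\eps=0$. At that endpoint, part 2 says that resets reduce the total number of queries by at most the coverage, up to polynomial factors. For any fixed $\eps>0$, a second exponential factor appears that does not depend on coverage.

At $\eps=0$ we can also identify the best base of the exponential.

\begin{theorem}
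\label{thm:exact}
Fix $K\ge2$ and $\lambda,\beta>0$. For all large $H$, there is a regular family with a known reward on which $O(H+\log(1/\delta))$ local-reset samples give the exact optimizer with probability at least $1-\delta$, while every no-reset learner that $\frac14$-solves it needs $\Omega(p_0^{-H})$ generator queries. Conversely, $O(Hp_0^{-H})$ calls to $\mathsf{PathFull}$ determine any $\lambda$-bounded generator with probability at least $2/3$.
\end{theorem}

Corollary~4 of \cite{Rege} has the same regret threshold and success probability. Its proof gives $\Omega(p_+^{-H/2})$ against learners with a limited number of reward queries. Since $1/p_0>K>1/p_+$, Theorem~\ref{thm:exact} more than doubles that exponent, removes the limit on reward queries, and is optimal within a factor $O(H)$.

\section{Related work}
\label{sec:related}

The closest work is that of Rege \cite{Rege}, which to our knowledge had the strongest separation between these access regimes for this objective. We take from it the model, the coupling of generators that differ only on a rarely reached set, and the use of a known scaffold. Coverage governs sampling-based alignment in \cite{FMR,BoN}, and a related likelihood quantile governs outcome-reward learning in \cite{ME}. Resets in general reinforcement learning are studied in \cite{MFR}.

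With zero reward, our problem is distillation in reverse KL. Liu, Wei and Zimmert \cite{LWZ} study that problem under misspecification, both online and offline and with both full and action feedback. Their stated offline guarantees are tight bounds under a trajectory likelihood-ratio condition. Theorem~\ref{thm:sim} lets the accurate policy have an exponentially large likelihood ratio to the generator, and bounds the resulting loss in regret. Advantages of interaction over offline imitation are also proved in \cite{Zhang,Sriraman}. The qualitative point that interaction helps outside the realizable setting is thus not ours. What we add is the rate $\exp(\Theta(\eps^2H/\alpha^2))$ for unrestricted output policies, and a converse for all regular families.

Approximation factors for autoregressive learning are studied in Hellinger distance in \cite{RBHKF} and in forward KL in \cite{XYZ}. In both settings, constant factors are statistically achievable. The square-root amplification in \cite{JZLC} concerns proper learners. Our lower bounds apply to improper learners with unlimited computation. Appendix~\ref{app:related} credits the proof techniques.

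\section{Conclusion}

Root-start access has two costs. The learner must reach what the optimal policy generates, which costs the coverage $C$. It must also find out which of its own errors are expensive, which can cost $\exp(\Theta(\eps^2H/\alpha^2))$. In the worst case over regular families, their product is the whole gap up to polynomial factors. We leave open the constant in this exponent, a computationally efficient form of the converse, and a converse for families that vary across many prompts.

\appendix

\section{Proofs for Section~\ref{sec:trap}}
\label{app:trap}

\subsection{Standard facts}

Write $\hel^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for nonnegative vectors. Then $\hel$ is a metric and $\hel^2$ is convex in each argument. For probability distributions $p,q$ and any set $G$,
\begin{equation}
\label{eq:facts}
\hel^2(p,q)\le\KL(p\|q),\qquad
\sum_y\min\{p(y),q(y)\}\ge\tfrac12e^{-\KL(p\|q)},\qquad
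\KL(p\|q)\ge p(G)\log\frac1{q(G)}-\log2.
\end{equation}
The first two are in \cite[Section~2.4]{Tsy}. The third follows from data processing, since binary entropy is at most $\log2$. We also use the nonnegative functions
\[
\varphi(v,x)=v\log(v/x)-v+x,\qquad\psi(x)=\varphi(1,x)=x-1-\log x.
\]
The function $\varphi$ is homogeneous of degree one, and $\KL(p\|q)=\sum_y\varphi(p(y),q(y))$.

\subsection{A fixed policy against a random generator}

Fix $A\ge1$. Put $\omega=e^{-A}/8$, and let $d$ be the least integer with $k:=K^d\ge100/\omega$.

\begin{lemma}
\label{lem:score}
Let $M$ be a random distribution on $\Sigma^H$. On the same probability space, let $G_1,\dots,G_k$ be mutually independent, pairwise disjoint random sets with union $G$. Let $\varrho,\Lambda>0$ satisfy $\varrho\Lambda\ge2(A+1)/\omega$. Suppose that, almost surely,
\[
\TV(M,U)\le\omega,\qquad U(G_j)\le\varrho/k\ \text{ for all }j,\qquad M(G)\le e^{-\Lambda}.
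\]
Suppose also that $\Pr(y\in G)\ge\varrho/2$ for all $y$ outside a fixed set $X$ with $U(X)\le\omega$. Then every fixed policy $\pi$ satisfies $\Pr(\KL(\pi\|M)\le A)\le1/25$.
\end{lemma}

\begin{proof}
We may assume that $\KL(\pi\|M)\le A$ has positive probability. For such an $M$, \eqref{eq:facts} gives $\sum\min\{\pi,M\}\ge4\omega$. The fixed measure $\underline\pi=\min\{\pi,U\}$ therefore has mass at least $3\omega$, of which at least $2\omega$ lies outside $X$.

Let $S=\underline\pi(G)/\varrho$. Then $\E S\ge\omega$. Also $S$ is a sum of $k$ independent variables in $[0,1/k]$, so $\operatorname{Var}S\le\E S/k$. Chebyshev's inequality gives
\[
\Pr(S<\omega/2)\le\frac4{k\,\E S}\le\frac1{25}.
\]
When $S\ge\omega/2$, the last inequality in \eqref{eq:facts} gives $\KL(\pi\|M)\ge\omega\varrho\Lambda/2-\log2>A$.
\end{proof}

\subsection{The trap family with zero reward}

\begin{lemma}
\label{lem:trap}
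Fix $K$, $\lambda$ and $A\ge1$. There are $c,h_0>0$ such that, for $\eps\in(0,1]$ with $\eps^2H\ge h_0$, the parameters of Definition~\ref{def:trap} can be chosen so that the following hold.
\begin{enumerate}
\item On each $M_{\sigma,\theta}$, a local-reset learner with $O(H\log(H/\delta))$ samples outputs $\pi$ with $\KL(\pi\|M_{\sigma,\theta})\le\eps$ with probability at least $1-\delta$.
\item For uniformly random $(\sigma,\theta)$, every no-reset learner with at most $e^{c\eps^2H}$ queries outputs $\pi$ with $\KL(\pi\|M_{\sigma,\theta})\le A$ with probability at most $1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
c_0=\frac{\gamma\omega}{32K^2(1+\lambda)(A+1)},\qquad\ell=\lfloor c_0\eps^2H\rfloor.
\]
Let $N$ and $W$ be the least powers of $K$ with $N\ge4/\eps$ and $W\ge2(1+\lambda)\ell/\eps$. Choose $h_0$ so large that $\ell\ge\max\{d,1/\omega\}$ and $e^{-\gamma\ell/2}\le\omega/3$. Then
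\begin{equation}
\label{eq:NW}
NW\le\frac{8K^2(1+\lambda)\ell}{\eps^2}\le\frac{\gamma\omega H}{4(A+1)}.
\end{equation}
The first four segments have total length $2\ell+\log_K(NW)\le3NW\le H/2$. Hence $L\ge H/2\ge\ell$.

\emph{Part 1.} By \eqref{eq:hoeffding}, $m=\lceil\gamma^{-1}\log(k(W+N)/\delta)\rceil$ samples at a prefix distinguish $\nu_1$ from the uniform rule with error at most $\delta/(k(W+N))$.

For each $j\in\Sigma^d$, the learner walks to one block $u$ beginning with $j$ and tests all $W$ prefixes $us$. Only $s=\sigma(u)$ has rule $\nu_1$. From there it walks along the gate $x=(2,\dots,2)\in E_\ell$ and tests all $N$ prefixes $u\,\sigma(u)\,x\,g$. Only $g=\theta(j)$ has rule $\nu_1$. Building these prefixes one token at a time takes $O(k(\ell+W+N))=O(H)$ queries. The tests take $k(W+N)m=O(H\log(H/\delta))$ queries, and all are correct with probability at least $1-\delta$.

The learner outputs the uniform distribution $\pi$ on $\{y:g\ne\theta(u_{1:d})\}$. Since $p_-\ge e^{-\lambda}/K$, on this set we have $\log(U(y)/M_{\sigma,\theta}(y))\le\lambda\ell\,\one\{s=\sigma(u)\}$. Also $\pi(s=\sigma(u))=1/W$. Therefore
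\[
\KL(\pi\|M_{\sigma,\theta})\le\log\frac N{N-1}+\frac{\lambda\ell}W\le\frac2N+\frac\eps2\le\eps.
\]

\emph{Part 2.} Take $c=\gamma c_0/4$. Then the number of queries satisfies $q\le e^{\gamma\ell/2}$, and we may assume that they are $\mathsf{PathFull}$ queries. Let $M^0_\sigma$ be the generator with the second exception in Definition~\ref{def:trap} removed. Replies from $M^0_\sigma$ and $M_{\sigma,\theta}$ can be coupled to agree unless $s=\sigma(u)$ and $x\in E_\ell$. So we may run the learner on $M^0_\sigma$ and score it against $M_{\sigma,\theta}$. This changes its success probability by at most $qe^{-\gamma\ell}\le\omega/3<1/50$.

Condition on the seed and the replies, which fixes the output $\pi$. Call a block unseen if no rollout began with it. The likelihood of the replies involves only the values of $\sigma$ on seen blocks. Hence the values of $\theta$, and the values of $\sigma$ on unseen blocks, remain independent and uniform. For $j\in\Sigma^d$, let
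\[
G_j=\{y:\ u\text{ unseen},\ u_{1:d}=j,\ s=\sigma(u),\ x\in E_\ell,\ g=\theta(j),\ t\in E_L\}.
\]
These sets are disjoint and independent.

We check the other conditions of Lemma~\ref{lem:score} with $\varrho=1/(NW)$ and $\Lambda=\gamma L$. The bound on $\varrho\Lambda$ follows from \eqref{eq:NW}. Counting gives $U(G_j)\le\varrho/k$, and \eqref{eq:hoeffding} gives $M_{\sigma,\theta}(G)\le e^{-\gamma L}$. The generator agrees with $U$ outside $\{s=\sigma(u)\}$, so $\TV(M_{\sigma,\theta},U)\le1/W\le\omega$. Finally, $\Pr(y\in G)=\varrho$ unless $u$ is seen, $x\notin E_\ell$, or $t\notin E_L$. Since $K>e^\gamma$, these exceptions have uniform measure at most $qK^{-\ell}+e^{-\gamma\ell}+e^{-\gamma L}\le\omega$.

The success probability is thus at most $1/25+1/50<1/10$.
\end{proof}

\subsection{Arbitrary bounded rewards}

For a positive function $f$, let $\pi^f$ be the distribution proportional to $f\pi$.

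\begin{lemma}
\label{lem:tilt}
For all distributions $\pi$ and $M$, $\KL(\pi^f\|M^f)\le(\max f/\min f)\,\KL(\pi\|M)$.
\end{lemma}

\begin{proof}
Let $a=\E_\pi f$ and $a'=\E_Mf$. Then
\[
\KL(\pi^f\|M^f)+\psi(a'/a)=\sum_y\varphi\!\left(\frac{f(y)\pi(y)}a,\frac{f(y)M(y)}a\right)=\sum_y\frac{f(y)}a\,\varphi(\pi(y),M(y)).
\]
Now use $\psi\ge0$, $\varphi\ge0$ and $a\ge\min f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $f=e^{r/\beta}$, so that $P=M^f$, $M=P^{1/f}$ and $P\le e^{R/\beta}M$. Apply Lemma~\ref{lem:trap} with accuracy $\eps e^{-R/\beta}$ and with $A=\max\{1,\alpha e^{R/\beta}\}$. If the reset learner of that lemma finds $\pi$, then $\KL(\pi^f\|P)\le\eps$ by Lemma~\ref{lem:tilt}.

If a no-reset learner finds $\widehat\pi$ with $\KL(\widehat\pi\|P)\le\alpha$, then $\KL(\widehat\pi^{1/f}\|M)\le A$. Since $f$ is known, this has probability at most $1/10$ on average over $(\sigma,\theta)$. The same bound then holds for some fixed $(\sigma,\theta)$.
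\end{proof}

\section{Proofs for Section~\ref{sec:sim}}
\label{app:sim}

Throughout, $\cF,C,B,b,\eps$ are as in Theorem~\ref{thm:sim}. For a random instance $\Theta$, the symbols $M,r,P,Z$ denote its generator, reward, optimizer and normalizer. Every policy satisfies $\KL(\pi\|P)\le B$.

The learner does not know $Z$, so it works with an estimate $z>0$. Let $\cF_z$ consist of the instances with $z/2\le Z\le2z$. On $\cF_z$, put $\widetilde P(y)=M(y)e^{r(y)/\beta}/z$. Then
\begin{equation}
\label{eq:tilde}
\tfrac12P\le\widetilde P\le2P\le2CM.
\end{equation}

\subsection{An accurate policy with little information}

\begin{lemma}
\label{lem:advice}
For every random $\Theta\in\cF$, there is a jointly distributed random policy $\Pi$ with $\KL(\Pi\|P)\le\eps$ almost surely and $I(\Theta;\Pi)\le b+2$.
\end{lemma}

\begin{proof}
Run independent copies of the given learner on $\Theta$. Let $J$ index the first copy whose output has regret at most $\eps\beta$, and let $\Pi$ be that output. Then $\E J\le3/2$. Comparing with the distribution $(2^{-j})_{j\ge1}$ shows that $J$ has entropy at most $\E J\log2<2$.

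The sequence of seeds is independent of $\Theta$. Given the seeds, $\Pi$ is determined by $J$ and the replies to copy $J$. For each $J$, those replies take at most $e^b$ values. Hence $I(\Theta;\Pi)\le I(\Theta;\Pi\mid\text{seeds})\le b+2$.
\end{proof}

The policy $\Pi$ is used only in the analysis. The no-reset learner never sees it.

\subsection{When the next rollout is nearly independent of $\Pi$}

In this subsection, $(\Theta,\Pi)$ has any joint law with $\Theta\in\cF_z$ and $\KL(\Pi\|P)\le\eps$ almost surely. Given $(\Theta,\Pi)$, draw $Y\sim M$. The observation $O$ is either $(Y,r(Y))$ or $(Y,r(Y),M(Y))$. Put
\[
\iota=I(\Pi;O),\qquad\bar\eps=\eps+4C\iota,
\]
and let $Q$ be the distribution proportional to $\E\widetilde P$. Write $\log_+=\max\{0,\log\}$.

\begin{lemma}
\label{lem:psi}
For every $x>0$,
\[
\psi(x)\le\bigl(2+\log_+\tfrac1x\bigr)(1-\sqrt x)^2
\qquad\text{and}\qquad
\psi(x)\le7(1-\sqrt x)^2+\log_+\tfrac1{64x}.
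\]
\end{lemma}

\begin{proof}
Let $x=a^2$. For $a\ge1$, the first claim is $a^2-4a+3+2\log a\ge0$. The left side vanishes at $1$ and has derivative $2(a-1)^2/a\ge0$. For $a<1$, the claim rearranges to
\[
-2\log a\le\frac{(1-a)(3-a)}{a(2-a)}.
\]
This follows from $-2\log a\le(1-a)(1+a)/a$ and $(1+a)(2-a)\le3-a$.

For $x\ge1/64$, the second claim follows from the first because $2+\log64<7$. For $x<1/64$, we have $\psi(x)\le\log64+\log\frac1{64x}$, and $\log64<7(7/8)^2\le7(1-\sqrt x)^2$.
\end{proof}

\begin{lemma}
\label{lem:center}
For either type of observation,
\[
\E\,\hel^2(\Pi,Q)\le2\bar\eps,\qquad\E\,\hel^2(P,Q)\le6\bar\eps,\qquad\E\,\KL(Q\|P)\le18B\bar\eps.
\]
\end{lemma}

\begin{proof}
Process $O$ by returning $Y$ with probability $e^{r(Y)/\beta}/(2Cz)$, and a failure symbol otherwise. This probability is at most $1$ by \eqref{eq:tilde}. Given $\Theta$, the result is $y$ with probability $\widetilde P(y)/(2C)$. Apply data processing and $\hel^2\le\KL$, and drop the failure coordinate, to get
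\[
\E\,\hel^2\bigl(\E[\widetilde P\mid\Pi],\,\E\widetilde P\bigr)\le2C\iota.
\]
For distributions $p,q$ and scalars $a,a'\ge1/2$,
\[
\hel^2(ap,a'q)=(\sqrt a-\sqrt{a'})^2+\sqrt{aa'}\,\hel^2(p,q)\ge\tfrac12\hel^2(p,q).
\]
So the distribution $\bar P$ proportional to $\E[\widetilde P\mid\Pi]$ satisfies $\E\,\hel^2(\bar P,Q)\le4C\iota$.

Given $\Pi$, the distribution $\bar P$ is a mixture of optimizers $P$ with $\hel^2(\Pi,P)\le\eps$. By convexity, $\hel^2(\Pi,\bar P)\le\eps$. The triangle inequality gives $\E\,\hel^2(\Pi,Q)\le2\eps+8C\iota=2\bar\eps$, and then $\E\,\hel^2(P,Q)\le2\eps+4\bar\eps\le6\bar\eps$.

Finally, $P/Q\ge e^{-B}$, so Lemma~\ref{lem:psi} gives
\[
\KL(Q\|P)=\sum_yQ(y)\,\psi\bigl(P(y)/Q(y)\bigr)\le(2+B)\,\hel^2(P,Q)\le3B\,\hel^2(P,Q).\qedhere
\]
\end{proof}

The next lemma is the main step. It uses $M(Y)$ to replace the factor $B$ by $\sqrt{B/\ell}$.

\begin{lemma}
\label{lem:sqrt}
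Let $O=(Y,r(Y),M(Y))$. Let $\ell\in[1,B]$ satisfy $90\eps\sqrt{B/\ell}\le1/4$. Then some fixed policy $\widehat\pi$ satisfies
\[
\E\,\KL(\widehat\pi\|P)\le180\,\eps\sqrt{B/\ell}+1600B^2\sqrt{Ce^\ell\iota}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=\sqrt{Ce^\ell\iota}$. For each completion $y$, define the random variables
\begin{gather*}
X_y=\frac{P(y)}{Q(y)},\qquad V_y=\frac{\Pi(y)}{Q(y)},\qquad\chi_y=\one\{V_y<1/4\},\\
T_y=\log_+\frac{Q(y)}{32\widetilde P(y)},\qquad F_y=\min\{1,T_y/\ell\}.
\end{gather*}
Here $\chi_y$ records whether $\Pi$ avoids $y$, and $T_y$ is the depth of the hole at $y$. By \eqref{eq:tilde} and $\ell\le B$,
\begin{equation}
\label{eq:depth}
\log_+\frac1{64X_y}\le T_y\le\log_+\frac1{16X_y}\le B,\qquad T_y\le BF_y.
\end{equation}
Define the numbers $\eps_y=\E\,\varphi(V_y,X_y)$, $s_y=\E\chi_y$ and $\kappa_y=\operatorname{Cov}(\chi_y,F_y)$. We have $\KL(\Pi\|P)\le\eps$ and $\chi_y\le4(1-\sqrt{V_y})^2$. With Lemma~\ref{lem:center}, these give
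\begin{equation}
\label{eq:budgets}
\sum_yQ(y)\eps_y\le\eps,\qquad\sum_yQ(y)s_y\le8\bar\eps.
\end{equation}

\emph{Step 1: the covariances are small.} The value $F_Y$ can be computed from $O$. So
\[
f(\pi,O)=\operatorname{sign}(\kappa_Y)\,\one\{\pi(Y)<Q(Y)/4\}\,(1-F_Y)\,\frac{Q(Y)}{M(Y)}
\]
is a function of a policy and an observation. Let $\mathbb P_1$ be the joint law of $(\Pi,O)$, and let $\mathbb P_0$ be the product of its marginals. Then
\begin{align*}
\E_1f&=\sum_yQ(y)\operatorname{sign}(\kappa_y)\,\E[\chi_y(1-F_y)],\\
\E_0f&=\sum_yQ(y)\operatorname{sign}(\kappa_y)\,s_y\,\E[1-F_y],
\end{align*}
so $\E_0f-\E_1f=\sum_yQ(y)|\kappa_y|$.

If $F_y<1$, then $Q(y)<32e^\ell\widetilde P(y)\le64Ce^\ell M(y)$. Under either law, the second moment of $f$ is therefore at most
\[
\E\sum_y\one\{F_y<1\}\frac{Q(y)^2}{M(y)}\le64Ce^\ell.
\]
Factor the difference of the two densities as the product of the sum and the difference of their square roots. Cauchy--Schwarz and $\hel^2(\mathbb P_1,\mathbb P_0)\le\iota$ give
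\begin{equation}
\label{eq:cov}
\sum_yQ(y)|\kappa_y|\le\sqrt{2\E_0f^2+2\E_1f^2}\;\hel(\mathbb P_1,\mathbb P_0)\le16\zeta.
\end{equation}

\emph{Step 2: the expected depth at one completion.} We claim that
\begin{equation}
\label{eq:pointwise}
\min\{2,\E T_y\}\le4\eps_y+4s_y+4\sqrt{Bs_y\eps_y/\ell}+2B|\kappa_y|.
\end{equation}
This is immediate if $s_y>1/2$, so assume $s_y\le1/2$. If $\chi_y=0$ and $T_y>0$, then $V_y\ge1/4$ and $X_y<1/16$. In that case
\[
\varphi(V_y,X_y)\ge V_y\log\frac{V_y}{eX_y}\ge\frac14\log\frac1{16X_y}\ge\frac{T_y}4.
\]
It follows that $\E[(1-\chi_y)T_y]\le4\eps_y$ and $\E[(1-\chi_y)F_y]\le4\eps_y/\ell$. The identity
\[
\kappa_y=(1-s_y)\,\E[\chi_yF_y]-s_y\,\E[(1-\chi_y)F_y]
\]
then gives $\E[\chi_yF_y]\le8s_y\eps_y/\ell+2|\kappa_y|$. Using $T_y\le BF_y$ on the event $\chi_y=1$, we obtain
\[
\E T_y\le4\eps_y+8Bs_y\eps_y/\ell+2B|\kappa_y|.
\]
Applying $\min\{2,a\}\le\sqrt{2a}$ to the middle term proves \eqref{eq:pointwise}.

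\emph{Step 3: the output.} Let $\widehat\pi(y)=\exp(\E\log P(y))/\Gamma$, where $\Gamma$ is the normalizer. Then $\E\,\KL(\widehat\pi\|P)=-\log\Gamma$, and this lies in $[0,B]$. Since $1-e^a\le\min\{1,-a\}$ and $-\log x=1-x+\psi(x)$,
\[
1-e^{\E\log X_y}\le1-\E X_y+\min\{\E X_y,\E\psi(X_y)\}.
\]
We have $X_y\le2+2(1-\sqrt{X_y})^2$. By Lemma~\ref{lem:psi} and \eqref{eq:depth}, we also have $\psi(X_y)\le7(1-\sqrt{X_y})^2+T_y$. Sum against $Q(y)$ and use $\sum_yQ(y)(1-\E X_y)=0$ to get
\[
1-\Gamma\le7\,\E\,\hel^2(P,Q)+\sum_yQ(y)\min\{2,\E T_y\}.
\]
By \eqref{eq:budgets} and Cauchy--Schwarz, $\sum_yQ(y)\sqrt{s_y\eps_y}\le3\bar\eps$. Lemma~\ref{lem:center} and \eqref{eq:budgets}--\eqref{eq:pointwise} now give
\[
1-\Gamma\le42\bar\eps+4\bar\eps+32\bar\eps+12\bar\eps\sqrt{B/\ell}+32B\zeta\le90\bar\eps\sqrt{B/\ell}+32B\zeta.
\]

Suppose $400B\zeta\le1/4$. Then $\bar\eps\le\eps+4\zeta^2\le\eps+4\zeta$, so
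\[
1-\Gamma\le90\eps\sqrt{B/\ell}+400B\zeta\le\tfrac12.
\]
Hence $-\log\Gamma\le2(1-\Gamma)$, which gives the lemma. If instead $400B\zeta>1/4$, then $-\log\Gamma\le B\le1600B^2\zeta$.
\end{proof}

\subsection{From a prior to a learner}

\begin{lemma}
\label{lem:learner}
Let $m\ge1$. There are no-reset learners with $2m$ rollouts and $2m$ reward queries whose expected value of $\KL(\widehat\pi\|P)$, on every instance in $\cF$, is at most
\begin{align}
&18B\Bigl(\eps+\frac{4C(b+2)}m\Bigr)+\frac{4CB}m&&\text{with output-only sampling,}\label{eq:risk-sample}\\
&180\eps\sqrt{\frac B\ell}+1600B^2\sqrt{\frac{Ce^\ell(b+2)}m}+\frac{4CB}m&&\text{with log probabilities.}\label{eq:risk-log}
\end{align}
In the second bound, $\ell$ is any number allowed in Lemma~\ref{lem:sqrt}.
\end{lemma}

\begin{proof}
Fix the type of observation, and let $\mathcal R$ be the corresponding bound without its last term. Fix $z$ with $\cF_z$ nonempty, and a prior on $\cF_z$. Take $\Pi$ from Lemma~\ref{lem:advice}. Given $\Theta$, let $O_1,\dots,O_m$ be independent observations that are also independent of $\Pi$. The chain rule and data processing give
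\[
\sum_{i=1}^mI(\Pi;O_i\mid O_{<i})=I(\Pi;O_{1:m})\le I(\Pi;\Theta)\le b+2.
\]
Choose $i$ whose term is at most $(b+2)/m$.

Conditional on any value of $O_{<i}$, the triple $(\Theta,\Pi,O_i)$ satisfies the assumptions of the previous subsection. Output the policy that Lemma~\ref{lem:center} or Lemma~\ref{lem:sqrt} provides for this conditional law. Both bounds are concave and increasing in $\iota$, and $\iota$ has mean at most $(b+2)/m$. This rule therefore has Bayes risk at most $\mathcal R$.

Only finitely many observation sequences can occur on $\cF_z$. The rules mapping these sequences to policies form a compact convex set. The Bayes risk is linear in the prior. It is convex in the rule, and it is continuous because $P\ge e^{-B}$. For a continuous convex-concave function on a product of compact convex sets, the minimum and maximum can be exchanged \cite{Sion}. So a single rule has risk at most $\mathcal R$ on every instance of $\cF_z$.

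The learner uses its first $m$ rollouts to compute the empirical mean $z$ of $e^{r(Y)/\beta}$. The variable $e^{r(Y)/\beta}/Z$ has mean $1$ and second moment $\sum_yP(y)^2/M(y)\le C$. By Chebyshev's inequality, $|z/Z-1|\le1/2$ except with probability $4C/m$, and in that case the instance lies in $\cF_z$. The learner applies the rule for $\cF_z$ to $m$ fresh observations, and outputs $U$ if the rule is undefined. The exceptional event contributes at most $4CB/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let
\[
\ell=\max\{1,(1080\eps/\alpha)^2B\},\qquad m=\bigl\lceil c'C(b+2)B^4e^\ell/\alpha^2\bigr\rceil,
\]
where $c'$ is a large universal constant.

If $\ell\le B$, then $90\eps\sqrt{B/\ell}\le\alpha/12$, so \eqref{eq:risk-log} applies. Its first term is at most $\alpha/6$, and the other two sum to at most $\alpha/6$. By Markov's inequality, $\KL(\widehat\pi\|P)\le\alpha$ with probability at least $2/3$.

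If $\ell>B$, then $m\ge Ce^B(B+2)$. There are at most $e^B$ completions, and each has $M(y)\ge e^{-B}/C$. All of them appear among $m$ rollouts with probability at least $1-e^{-2}$. The learner then knows $M$ and $r$, and it outputs $P$.
\end{proof}

\section{Proofs for Section~\ref{sec:obs}}

\subsection{The upper bound for output-only sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sample-upper}]
For $m=\lceil456\,C(b+2)B/\alpha\rceil$, the bound \eqref{eq:risk-sample} is at most $\alpha/6+76\,C(b+2)B/m\le\alpha/3$. Apply Markov's inequality.
\end{proof}

\subsection{A family whose samples look uniform}

\begin{proof}[Proof of Theorem~\ref{thm:sample-lower}]
Let $A=\max\{1,\alpha\}$, and take $\omega,d,k$ as in Appendix~\ref{app:trap}. Let $\ell=\lfloor H/4\rfloor$, and let $N$ be the largest power of $K$ that is at most $\gamma\omega H/(4(A+1))$. Split $y=(u,g,t)$ into a block of length $\ell$, one of $N$ groups, and a tail of length $L\ge H/2$.

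The hidden maps are $\sigma:\Sigma^\ell\to\Sigma^L$ and a map $\theta$ from $\Sigma^d$ to groups. If $g=\theta(u_{1:d})$, the generator draws tail token $t_i$ from $\nu_{\sigma(u)_i}$. All other tokens are uniform.

\emph{Part 1.} The uniform policy on $\{g\ne\theta(u_{1:d})\}$ has regret $\beta\log(N/(N-1))=O(\beta/H)$. So it suffices to find $\theta$.

With resets, choose one block $u$ for each $j\in\Sigma^d$. Draw $m$ tokens at each prefix $ug$, and test whether some token has frequency above $\tau$. Each of these $kN=O(H)$ tests errs with probability at most $Ke^{-\gamma m}$, so $m=O(\log(H/\delta))$ suffices. Building the prefixes takes $O(H)$ more queries.

With log probabilities, a rollout has $g=\theta(u_{1:d})$ exactly when its first tail token has probability different from $1/K$. For each $j$, a rollout thus reveals $\theta(j)$ with probability $1/(kN)$. Hence $\lceil kN\log(k/\delta)\rceil$ rollouts suffice.

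\emph{Part 2.} Draw $(\sigma,\theta)$ uniformly, and let $q\le K^{\ell/2}/4$. Two of the $q$ rollouts share a block with probability at most $q^2/(2K^\ell)\le1/32$.

Consider a transcript with distinct blocks. The average of $\nu_a$ over $a$ is uniform. So the likelihood of the transcript, averaged over the values of $\sigma$ on seen blocks, equals $K^{-Hq}$ whatever $\theta$ and the other values of $\sigma$ are. Given the transcript and the seed, those variables therefore remain independent and uniform. Let
\[
G_j=\bigl\{y:\ u\text{ unseen},\ u_{1:d}=j,\ g=\theta(j),\ \#\{i:t_i=\sigma(u)_i\}\le\tau L\bigr\}.
\]
Apply Lemma~\ref{lem:score} with $\varrho=1/N$ and $\Lambda=\gamma L$. The sets are disjoint and independent, $U(G_j)\le\varrho/k$, and $\varrho\Lambda\ge2(A+1)/\omega$. Hoeffding's inequality gives $M(G)\le e^{-\gamma L}$. It also gives $\Pr(y\in G)\ge(1-e^{-\gamma L})/N$ whenever the block of $y$ is unseen.

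For large $H$, this last probability is at least $\varrho/2$, we have $\TV(M,U)\le1/N\le\omega$, and the seen blocks have measure $qK^{-\ell}\le\omega$. The average success probability is therefore at most $1/25+1/32<1/10$.
\end{proof}

\section{Proofs for Section~\ref{sec:gap}}

\subsection{Adding a scaffold}

Let $\mathcal G$ be a finite set of $\lambda$-bounded generators of horizon $n$, and let $q_0\ge0$ be an integer. Call $\mathcal G$ $q_0$-hard if, for uniform $M'\in\mathcal G$, every no-reset learner with $q_0$ queries outputs $\pi$ with $\KL(\pi\|M')\le1$ with probability at most $1/2$.

Let $D\ge1$ and $p_0^D\le w\le1/2$. For $M'\in\mathcal G$, define a generator of horizon $H=D+n$ as follows. At each proper prefix of $v=(1,\dots,1)\in\Sigma^D$, token $1$ has probability $p_0$ and each other token has probability $e^\lambda p_0$. Below $v$ the generator follows $M'$. Everywhere else it is uniform. All instances share the reward
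\[
r(y)=R\,\one\{y_{1:D}=v\},\qquad e^{R/\beta}=\frac{w(1-p_0^D)}{(1-w)p_0^D}\in[1,p_0^{-D}].
\]
This scaffolded family is regular.

The optimizer gives mass $w$ to the prefix $v$ and follows $M'$ below it. Off $v$, it is the same for all instances and is at most the generator. So the coverage is $wp_0^{-D}$. Replacing $M'$ by a policy $\pi$ in this description of the optimizer gives a policy with regret
\begin{equation}
\label{eq:lift}
w\beta\,\KL(\pi\|M').
\end{equation}
A local-reset learner reaches $v$ in $D+1$ queries and can then run any local-reset learner for $\mathcal G$.

\begin{lemma}
\label{lem:scaffold}
If $\mathcal G$ is $q_0$-hard, then every no-reset learner that $(w/2)$-solves the scaffolded family needs at least $(q_0+1)p_0^{-D}/6$ generator queries.
\end{lemma}

\begin{proof}
Let $\widehat\pi$ give mass $a$ to $v$, and let $\pi$ be its conditional law below $v$. Write $\mathrm{kl}$ for binary relative entropy. If $a=0$ or $\KL(\pi\|M')>1$, then the chain rule and the Gibbs variational formula give
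\[
\KL(\widehat\pi\|P)\ge\mathrm{kl}(a\|w)+a\ge-\log(1-w+w/e)\ge(1-1/e)w>w/2.
\]
A successful output therefore yields $\pi$ with $\KL(\pi\|M')\le1$.

A learner for $\mathcal G$ can simulate $q$ queries to the scaffolded generator. It draws the first $D$ tokens itself and queries $M'$ only when they equal $v$. By Markov's inequality, it needs more than $q_0$ queries with probability at most $qp_0^D/(q_0+1)$, and in that case it stops. Hardness gives $2/3-qp_0^D/(q_0+1)\le1/2$.
\end{proof}

\begin{lemma}
\label{lem:pair}
There is $n_0=n_0(K,\lambda)$ such that $\{U,\nu_1^{\otimes n}\}$ is $0$-hard for all $n\ge n_0$. Moreover, $\lceil\gamma^{-1}\log(1/\delta)\rceil$ next-token samples at the root identify the generator with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Jensen's inequality, every policy $\pi$ satisfies
\[
\KL(\pi\|U)+\KL(\pi\|\nu_1^{\otimes n})\ge-2\log\sum_y\sqrt{U(y)\nu_1^{\otimes n}(y)}=-2n\log\sum_{a\in\Sigma}\sqrt{\nu_1(a)/K}.
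\]
The last sum is less than $1$, so the right side exceeds $2$ for large $n$. No policy is then within KL divergence $1$ of both generators. The second claim follows from \eqref{eq:hoeffding}.
\end{proof}

\subsection{The main theorem and the exact case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 2 is Theorem~\ref{thm:sim} with $B=3H\log(1/p_0)$.

For part 1, let $w=2\alpha$ and $D=\lfloor\log(C/w)/\log(1/p_0)\rfloor$. The range of $C$ gives $1\le D\le H/2$ and
\[
\frac1w\le\frac{p_0C}w\le p_0^{-D}\le\frac Cw.
\]
So the scaffold is well defined, its coverage is at most $C$, and $p_0^{-D}\ge2p_0C$. Put $n=H-D$ and $\eps'=\eps/w\le1/2$. Then $\eps'^2n\ge\eps^2H/(8\alpha^2)$. Let $c,h_0$ be the constants of Lemma~\ref{lem:trap} for $A=1$.

If $\eps'^2n\ge h_0$, let $\mathcal G$ be the trap family of horizon $n$ and accuracy $\eps'$. It is $\lfloor e^{c\eps'^2n}\rfloor$-hard. Lemma~\ref{lem:scaffold} gives the lower bound $(p_0C/3)\exp(c\eps^2H/(8\alpha^2))$.

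If $\eps'^2n<h_0$, let $\mathcal G$ be the pair from Lemma~\ref{lem:pair}. The lower bound is then $p_0C/3$. This has the required form for small enough $c_1$, because $\eps^2H/\alpha^2<8h_0$.

In both cases, \eqref{eq:lift} shows that $O(H\log H)$ local-reset samples give regret at most $w\eps'\beta=\eps\beta$ with probability at least $2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Scaffold the pair from Lemma~\ref{lem:pair} with $n=n_0$, $D=H-n_0$ and $w=1/2$. The reset learner walks to $v$ and identifies $M'$, which determines the optimizer. Lemma~\ref{lem:scaffold} gives the lower bound $p_0^{-(H-n_0)}/6$.

For the converse, every completion of a $\lambda$-bounded generator has probability at least $p_0^H$. By a union bound, $\lceil p_0^{-H}(H\log K+2)\rceil$ rollouts contain every completion with probability at least $1-e^{-2}$. Their $\mathsf{PathFull}$ replies then list every next-token distribution.
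\end{proof}

\section{Further discussion of related work}
\label{app:related}

Several of our tools are standard. Using the chain rule to find a time at which the next observation is uninformative appears in density estimation \cite{YB} and in correlation rounding \cite{RT}. Bousquet, Kane and Moran \cite{BKM} used minimax duality to obtain improper estimators with a better approximation factor in total variation. The first inequality of Lemma~\ref{lem:psi} is the pointwise form of the usual comparison between KL and Hellinger distance \cite{BM,YB}, and Theorem~\ref{thm:sample-upper} is essentially Hellinger aggregation followed by that comparison. Lemma~\ref{lem:tilt} is the bounded-perturbation argument of Holley and Stroock \cite{HS}. The collision argument in Theorem~\ref{thm:sample-lower} is familiar from uniformity testing \cite{Pan}. To our knowledge, the trap family and the covariance argument of Lemma~\ref{lem:sqrt} are new.

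Theorem~\ref{thm:trap} does not conflict with the coverage-based upper bounds of \cite{FMR,BoN}. The policies in those papers keep sampling from the base model at inference time. With that access and a known bounded reward, rejection sampling produces $P$ in $O(e^{R/\beta})$ expected calls per response. Our results, like those of \cite{Rege}, concern the cost of producing a policy that runs without the base model.

\end{document}
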